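\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\im}{\mathrm{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\title{A Short Convergence Proof for Communication-Efficient\\ Federated Graph Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a graph is split among several organizations, training a graph neural network (GNN) requires embeddings that no single client can compute. The CE-FedGNN algorithm of Guo et al.\ estimates them by moving averages and exchanges them once per round. Its main guarantee is an $O(1/\sqrt T)$ stationarity rate with $O(T^{3/4})$ rounds. We give a short, self-contained proof of this theorem. One explicit scalar sequence bounds the mean-square error of every embedding estimator and of the averaged gradient estimator, at every step. The sequence decays slowly, so it bounds stale embeddings too. The proof therefore needs one error recursion and one summation over time. It also sharpens the bound, removing the inverse sampling probability from the embedding-noise term. The original statement leaves a restriction on the step size implicit. We state this restriction and show that it cannot be relaxed by more than a constant factor.
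\end{abstract}

\section{Introduction}
A GNN computes the representation of a node from those of its neighbors. In federated learning, some of these neighbors belong to other clients, and requesting their embeddings at every step is too expensive. Even local neighborhoods are usually subsampled, which biases the gradient of a nonlinear network.

Guo, Wu, Chen, Zhang, Kotevska and Madduri~\cite{cefedgnn} address both difficulties with CE-FedGNN. Each of $N$ clients keeps moving averages of its embeddings, with weight $\gamma$, and of its gradients, with weight $\beta$. It takes $K$ steps of size $\eta$ in each of $R$ rounds, and samples every node with probability at least $p$. Their main theorem \cite[Theorem~3.4]{cefedgnn} is the bound
\begin{equation}\label{eq:source}
\frac1R\sum_{r=1}^R\E\|\nabla F(\W_{r-1})\|^2
\le O\Big(\frac1{\eta RK}+\frac1{\beta RK}+\frac1{\gamma pRK}+\frac\beta N+\frac\gamma p+\beta^2K^2\Big).
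\end{equation}

The only earlier proof we know is the original one. It derives a recursion for the embedding errors, splitting on whether a node is sampled, and a second recursion for the gradient error. Each takes a chain of weighted Young inequalities. The recursions are telescoped separately, substituted into one another through the layers, and combined with a staleness estimate and a round-level descent inequality.

This bookkeeping can be avoided. Every estimator in the algorithm is a moving average whose target is a Lipschitz function of the model. We write down one error bound for a moving average slower than all of them, and check that the operations of the algorithm preserve it.

\medskip\noindent\textbf{This paper makes three contributions.}
\begin{itemize}[leftmargin=*]
\item \textbf{A proof with one recursion.} Two short lemmas show that the common bound survives reading stored embeddings and taking a moving average. Applying them to each layer and then to the gradient leaves only the standard descent inequality. The whole proof is in Appendix~\ref{app:conv} and uses no result of \cite{cefedgnn}.
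\item \textbf{A sharper bound.} We obtain $O\big(\frac1{\eta RK}+\frac\beta N+\gamma+\eta^2K^2\big)$, which implies \eqref{eq:source}.
\item \textbf{The admissible step sizes.} No step-size condition is printed with \eqref{eq:source}, although its proof takes $\eta=O(\beta)$ and absorbs drift terms. We show that \eqref{eq:source} holds whenever $\eta=O(\beta)$ and $\eta$ is at most a small multiple of $\gamma p$, and that it can fail with $\eta<2\gamma p$.
\end{itemize}

\section{Related Work}
\textbf{Moving Averages in Compositional Optimization.}
Tracking an inner function by a moving average, and the one-step error inequality that starts our proof of Lemma~\ref{lem:avg}, go back to Wang, Fang and Liu~\cite{scgd}. Ghadimi, Ruszczy\'nski and Wang~\cite{nasa} average the gradient as well. Our last step, which absorbs the drift into the negative term of the descent inequality, is standard \cite{page,guo2021}. Wang and Yang~\cite{sox} treat two levels with randomly updated blocks, and their Theorem~3 has a step-size condition of the same form as ours. Their algorithm evaluates the gradient at the previous estimator to gain independence from the minibatch. We make that substitution inside the proof. Deeper compositions are analyzed level by level in \cite{bgn,jiang2026}, without local steps or stale values.

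\textbf{Federated Learning and GNNs.}
GraphFM~\cite{graphfm} uses moving averages of node features in centralized training, with a complexity exponent that grows with the depth. FeDXL~\cite{fedxl} reuses quantities from the previous round for pairwise objectives, and CE-FedGNN~\cite{cefedgnn} does so for multi-layer GNNs. We take the virtual averaged model and the bound on client drift from the analysis of local SGD \cite{stich,yu}.

\textbf{Slowly Varying Bounds.}
Stich and Karimireddy~\cite{ef} handle delays using weights that change by a bounded factor over one delay. Dominating several filtered signals by one exponentially weighted signal is familiar in adaptive control~\cite{ioannou}. Our argument combines these two ideas, so that depth, node sampling, momentum and staleness are all covered by the same sequence.

\section{Method}
We recall the problem and the algorithm of \cite{cefedgnn}, with a single time index, and then present the analysis.

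\subsection{Problem Statement}
The nodes of a graph are divided among $N$ clients. Node $v$ has neighbors $\Nb(v)$ and a fixed input $h^{(0)}(v)$. For $l=1,\dots,L$, the network computes
\[
z_{(l,v)}(\W)=\W^{(l)}\frac1{|\Nb(v)|}\sum_{u\in\Nb(v)}h^{(l-1)}(u),
\qquad h^{(l)}(v)=\phi\big(z_{(l,v)}(\W)\big).
\]
We call a pair $j=(l,v)$ an \emph{entry}, and $z(\W)=(z_j(\W))_j$ the \emph{true table}. An example $x$ is a node or an edge. Its loss $\ell_x$, which includes the prediction head, depends on the head parameters and on the last-layer embeddings of its one or two nodes. The objective is $F=\frac1N\sum_iF_i$, where $F_i$ is the mean loss on client $i$.

\textbf{Sampling.}
At step $t$, client $i$ draws a minibatch $B_{t,i}$ of examples and neighborhoods from a fixed distribution, independently across steps and clients. Entry $j=(l,v)$ is sampled by its host with probability $p_j\ge p$. Given that it is sampled, it receives a uniform sample $\Nb_t(j)$ from $\Nb(v)$.

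\textbf{Backpropagation.}
The stochastic gradient is the chain rule over the minibatch, with a stored table $Z$ in place of $z(\W)$. Write $H^{(l)}(v)=\phi(Z(l,v))$ and $H^{(0)}=h^{(0)}$. A path $v_L,\dots,v_{l-1}$ starting at a node of $x$ contributes to the $\W^{(l)}$ block the term
\begin{equation}\label{eq:path}
J_l\,\W^{(l+1)\top}J_{l+1}\cdots\W^{(L)\top}J_L\,\big(\nabla_{H^{(L)}(v_L)}\ell_x\big)\,H^{(l-1)}(v_{l-1})^\top,
\qquad J_m=\phi'(Z(m,v_m))^\top.
\end{equation}
Each example also contributes the gradient of $\ell_x$ in the head parameters. Denoting all these terms by $\Psi_\pi$, we have
\begin{equation}\label{eq:grad}
\hat\nabla F_i(\W,Z;B)=\sum_\pi\omega_\pi(B)\,\Psi_\pi(\W,Z).
\end{equation}
Each $\Psi_\pi$ reads at most $L+1$ entries. The weights $\omega_\pi\ge0$ come from nested means and vanish on paths that the client cannot differentiate, so they sum to at most $2L+1$. If cross-client edges are reweighted, the expected total weight is counted as a problem constant.

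\begin{algorithm}[t]
\caption{CE-FedGNN \cite{cefedgnn}, with $T=RK$ and $\beta,\gamma\in(0,1]$}\label{alg}
\begin{algorithmic}[1]
\STATE All clients start from the model $\w_{1,i}=\W_0$, the momentum $G_{0,i}=G_0$ and the table $Z_0$.
\FOR{$r=1,\dots,R$}
\FOR{$t=(r-1)K+1,\dots,rK$, on each client $i$ in parallel}
\STATE Draw $B_{t,i}$ and update the sampled entries by \eqref{eq:forward}, from layer $1$ to layer $L$.
\STATE $g_{t,i}=\hat\nabla F_i(\w_{t,i},Z_{t,i};B_{t,i})$.
\STATE $G_{t,i}=(1-\beta)G_{t-1,i}+\beta g_{t,i}$ and $\w_{t+1,i}=\w_{t,i}-\eta G_{t,i}$.
\ENDFOR
\STATE Replace the models and the momenta by their averages. Call the averaged model $\W_r$.
\STATE Share the updated boundary embeddings.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Moving-average estimators.}
Let $Z_t(j)$ be the value of entry $j$ on its host after step $t$. During round $r$, client $i$ sees
\[
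Z_{t,i}(j)=\begin{cases}Z_t(j)&\text{if $i$ hosts $j$},\\ Z_{(r-1)K}(j)&\text{otherwise},\end{cases}
\]
and the corresponding embeddings $H_{t,i}$. It updates a sampled entry $j=(l,v)$ by
\begin{equation}\label{eq:forward}
Z_t(j)=(1-\gamma)Z_{t-1}(j)+\gamma\,\w_{t,i}^{(l)}\frac1{|\Nb_t(j)|}\sum_{u\in\Nb_t(j)}H^{(l-1)}_{t,i}(u),
\end{equation}
and leaves the others unchanged. Algorithm~\ref{alg} lists the remaining steps.

\subsection{A Common Bound for All Estimators}

\begin{assumption}\label{ass}~
\begin{itemize}
\item[(i)] The activation $\phi$, the true embeddings as functions of $\W$, and the losses $\ell_x$ as functions of their parameters and inputs are $C_0$-Lipschitz and $C_1$-smooth on the region given by \textup{(iv)}.
\item[(ii)] With the true table, the client average is unbiased: $\frac1N\sum_i\E\,\hat\nabla F_i(\W,z(\W);B_{t,i})=\nabla F(\W)$. Also $\|g_{t,i}\|\le D$.
\item[(iii)] $\Delta:=F(\W_0)-\inf F$ is finite.
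\item[(iv)] The iterates lie in the ball $\|\W\|\le C_W$. The true embeddings on this ball and the estimated embeddings have norm at most $C_H$.
\end{itemize}
\end{assumption}

This is Assumption~3.1 of \cite{cefedgnn} with two of its conventions written out. Unbiasedness is argued in their Section~3.2. Both it and the smoothness of the head in its inputs are used in the proof of their Lemma~3.3. We do not need their variance bound $\sigma^2$. After enlarging the constants, we may take $\|G_0\|\le D$ and $\|Z_0(j)\|\le C_WC_H$.

The symbols $\lesssim$ and $O(\cdot)$ hide only $L$ and these problem constants. They are uniform in $t,N,K,R,p,\eta,\beta,\gamma$, the entry and the size of the graph. ``Lipschitz'' always means Lipschitz with such a constant. We write $\E_t$ for expectation given all minibatches drawn before step $t$.

\textbf{The envelope.}
Let $\w_t,G_t,g_t$ be the client averages of $\w_{t,i},G_{t,i},g_{t,i}$, and put $\w_0=\w_1$. Communication preserves averages, so at every step
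\begin{equation}\label{eq:avg}
G_t=(1-\beta)G_{t-1}+\beta g_t,\qquad \w_{t+1}=\w_t-\eta G_t.
\end{equation}
Define a rate, a noise level and a drift by
\[
a=\tfrac12\min\{\beta,\gamma p,1/K\},\qquad \nu=\beta/N+\gamma+\eta^2K^2,\qquad d_t=\E\|\w_t-\w_{t-1}\|^2.
\]
The \emph{envelope} is the deterministic sequence
\[
M_t=\nu+(1-a)^t+\frac1a\sum_{s=1}^t(1-a)^{t-s}d_s.
\]
Clearly $M_t\ge\nu$ and $M_0\ge1$. We use three further properties:
\begin{align}
M_t&\ge(1-a)M_{t-1}+d_t/a,\label{eq:M1}\\
M_s&\le2M_t\qquad(t-K\le s\le t),\label{eq:M2}\\
\sum_{t=1}^TM_t&\le T\nu+\frac1a+\frac{\eta^2}{a^2}\sum_{t=1}^T\E\|G_t\|^2.\label{eq:M3}
\end{align}
The first is immediate. It gives the second because $(1-a)^K\ge1-aK\ge\frac12$. The third follows by summing geometric series and using \eqref{eq:avg}.

We say that a random sequence $x_t$ \emph{tracks} a map $y$ if
\[
\E\|x_t-y(\w_t)\|^2\lesssim M_t\qquad(0\le t\le T).
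\]
The first lemma says that reading tracked entries causes a bias within the envelope.

\begin{lemma}[Reading]\label{lem:read}
Fix a step $t$ and a client $i$. Let $\Psi_\pi(\W,Z)$ be finitely many Lipschitz functions, each reading at most $L+1$ entries. Suppose that $Z(j)$ tracks $z_j$ for every entry $j$ that is read. Let $\omega_\pi\ge0$ be functions of $B_{t,i}$ with $\sum_\pi\E\omega_\pi\lesssim1$. Then
\[
b=\E_t\sum_\pi\omega_\pi\big[\Psi_\pi(\w_{t,i},Z_{t,i})-\Psi_\pi(\w_t,z(\w_t))\big]
\qquad\text{satisfies}\qquad \E\|b\|^2\lesssim M_t.
\]
\end{lemma}

\noindent\textbf{Remark.}
The entries may be stale, or they may have just been updated with the minibatch that determines the weights. The lemma covers both cases.

The second lemma says that a moving average with such a bias tracks its target.

\begin{lemma}[Averaging]\label{lem:avg}
Let $y$ be Lipschitz, $2a\le q\le1$ and $\|x_0-y(\w_0)\|\lesssim1$. Suppose that $x_t$ is determined by the first $t$ steps and that, for $1\le t\le T$,
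\[
\E_tx_t=(1-q)x_{t-1}+q\big(y(\w_t)+b_t\big),\qquad
\E\|b_t\|^2\lesssim M_t,\qquad
\E\|x_t-\E_tx_t\|^2\lesssim qM_t.
\]
Then $x_t$ tracks $y$.
\end{lemma}

\noindent\textbf{Remark.}
An entry of the table has $q=\gamma p_j$, and the momentum has $q=\beta$. Node sampling only changes the value of $q$.

Alternating the two lemmas shows that $G_t$ tracks $\nabla F$, which leads to the main result.

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, there is $c>0$, depending only on $L$ and the problem constants, such that Algorithm~\ref{alg} with $\eta\le c\min\{\beta,\gamma p\}$ satisfies
\[
\frac1R\sum_{r=1}^R\E\|\nabla F(\W_{r-1})\|^2\le O\Big(\frac1{\eta RK}+\frac\beta N+\gamma+\eta^2K^2\Big).
\]
In particular, \eqref{eq:source} holds.
\end{theorem}

\noindent\textbf{Remark.}
For fixed $p$, take $\beta=\gamma=T^{-1/2}$, $\eta=cp\gamma$ and $K=\Theta(T^{1/4})$. This recovers the rate $O(T^{-1/2})$ with $O(T^{3/4})$ rounds. To display the dependence on $p$, take $\gamma=\epsilon^2$, $\beta=p\epsilon^2$, $\eta=c\beta$ and $K=\lceil1/(p\epsilon)\rceil$. The bound is then $O(\epsilon^2)$ after $R=\lceil\epsilon^{-3}\rceil$ rounds and $T=O(p^{-1}\epsilon^{-4})$ steps. When $p$ is proportional to $N$, this is the linear speedup noted in \cite{cefedgnn}.

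\subsection{The Step-Size Condition}
The next two results explain the hypothesis on $\eta$. They are proved in Appendix~\ref{app:step} and are not used for Theorem~\ref{thm}.

The original proof also needs $\eta/\beta$ to be small, since it absorbs a multiple of $(\eta/\beta)^2\|G_t\|^2$. With a few more lines, any bounded ratio can be allowed.

\begin{proposition}\label{prop:beta}
Under Assumption~\ref{ass}, there is a constant $c'>0$ such that $\eta\le c'\gamma p$ implies
\[
\frac1R\sum_{r=1}^R\E\|\nabla F(\W_{r-1})\|^2\lesssim\Big(1+\frac{\eta^2}{\beta^2}\Big)\Big(\frac1{\eta T}+\frac1{\beta T}+\nu\Big).
\]
If also $\eta=O(\beta)$, then \eqref{eq:source} holds.
\end{proposition}

The restriction on $\eta/(\gamma p)$ cannot be removed by any proof.

\begin{proposition}\label{prop:cycle}
Fix an integer $n\ge1$ and a real $b\ge1$. Put $N=K=1$, $L=2$, $p=1/n$ and
\[
\beta=b\gamma p,\qquad \eta=\kappa\gamma p,\qquad \kappa=2\Big(\frac{b+1}{b+2}\Big)^2\in\Big[\frac89,2\Big).
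\]
There are an instance and an initialization that satisfy Assumption~\ref{ass} with absolute constants for all small $\gamma$, and such that, for every $S>0$ and $R=\lfloor S/(\gamma p)\rfloor$,
\[
\liminf_{\gamma\to0}\frac1R\sum_{r=1}^R\E\|\nabla F(\W_{r-1})\|^2\ge1.
\]
\end{proposition}

\noindent\textbf{Remark.}
Here the expression inside $O(\cdot)$ in \eqref{eq:source} has a limit of at most $4/S$, so \eqref{eq:source} fails for large $S$. Taking $b=n$ large shows that it is not enough for $\eta$ to be small relative to $\beta$ and $\gamma\sqrt p$.

\section{Conclusion}
The convergence of CE-FedGNN follows from the fact that one slowly decaying error bound is preserved by reading and by averaging. This replaces the separate analyses of embeddings, gradients and staleness. It also gives a sharper estimate and identifies $\gamma p$ as the scale that limits the step size.

\section{Impact and Limitations}
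This paper concerns the convergence theorem of \cite{cefedgnn}. It does not revisit their privacy guarantee or their noise-perturbed algorithm. As in that work, bounded iterates and unbiasedness with the true table are hypotheses. The latter must be checked for the cross-client weighting in use, especially when hidden layers read remote embeddings. Our constants may grow exponentially with $L$.

\appendix

\section{Convergence Analysis}\label{app:conv}
A product of boundedly many bounded Lipschitz factors is bounded and Lipschitz. By Assumption~\ref{ass}(i) and (iv), this applies to $z_j$, to the terms \eqref{eq:path} and to $\nabla F$. Let $L_F$ be the Lipschitz constant of $\nabla F$.

Moving averages are convex combinations, so $\|G_{t,i}\|\le D$ and $\|Z_t(j)\|\le C_WC_H$. Hence, for $t$ in round $r$ and $t-K\le s\le t$,
\begin{equation}\label{eq:move}
\|Z_t(j)-Z_{t-1}(j)\|\lesssim\gamma,\qquad
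\|\w_{t,i}-\w_t\|+\|\w_s-\w_t\|+\|\W_{r-1}-\w_t\|\lesssim\eta K.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:read}}
Let $t$ be in round $r$. Put $s_j=t-1$ if $i$ hosts $j$, and $s_j=(r-1)K$ otherwise. In both cases $t-K\le s_j<t$ and $\|Z_{t,i}(j)-Z_{s_j}(j)\|\lesssim\gamma$. The Lipschitz bounds and \eqref{eq:move} give
\[
\big\|\Psi_\pi(\w_{t,i},Z_{t,i})-\Psi_\pi(\w_t,z(\w_t))\big\|
\lesssim\rho_\pi:=\gamma+\eta K+\sum_{j\text{ read by }\Psi_\pi}\|Z_{s_j}(j)-z_j(\w_{s_j})\|.
\]
By tracking and \eqref{eq:M2}, we have $\E\rho_\pi^2\lesssim\nu+M_t\le2M_t$. Since $\rho_\pi$ is determined before step $t$ and the weights are independent of the past, $\|b\|\lesssim\sum_\pi(\E\omega_\pi)\rho_\pi$. The Cauchy--Schwarz inequality now gives $\E\|b\|^2\lesssim(\sum_\pi\E\omega_\pi)^2M_t\lesssim M_t$. \qed

\subsection{Proof of Lemma~\ref{lem:avg}}
Write $e_t=x_t-y(\w_t)$. Then
\[
e_t=(1-q)e_{t-1}+q\Big[b_t+\frac{1-q}q\big(y(\w_{t-1})-y(\w_t)\big)\Big]+(x_t-\E_tx_t).
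\]
The first two terms are determined before step $t$, so the third is orthogonal to them in mean square. Convexity of $\|\cdot\|^2$ gives, for a constant $A\ge\E\|e_0\|^2$,
\[
\E\|e_t\|^2\le(1-q)\E\|e_{t-1}\|^2+\frac{Ad_t}q+\frac{Aq}2M_t.
\]
We show by induction that $\E\|e_t\|^2\le AM_t$. This holds at $t=0$ because $M_0\ge1$. From $2a\le q\le1$ we get $1-q\le(1-\frac q2)(1-a)$ and $\frac1q\le(1-\frac q2)\frac1a$. The induction hypothesis and \eqref{eq:M1} therefore yield
\[
\E\|e_t\|^2\le A\Big(1-\frac q2\Big)\Big[(1-a)M_{t-1}+\frac{d_t}a\Big]+\frac{Aq}2M_t\le AM_t.
\]
This completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm}}
\textbf{Step 1: $Z_t(j)$ tracks $z_j$.}
We use induction on the layer of $j=(l,v)$. For $u\in\Nb(v)$, let $\Psi_u(\W,Z)=\W^{(l)}H^{(l-1)}(u)$. This function reads one entry of layer $l-1$, or none if $l=1$. Let $\omega_u$ be $1/p_j$ times the coefficient of $u$ in the sampled mean in \eqref{eq:forward}, and zero if $j$ is not sampled. Then $\E\omega_u=1/|\Nb(v)|$, so $\E_t\sum_u\omega_u\Psi_u(\w_t,z(\w_t))=z_j(\w_t)$. With $q=\gamma p_j$, equation \eqref{eq:forward} and Lemma~\ref{lem:read} give
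\[
\E_tZ_t(j)=(1-q)Z_{t-1}(j)+q\big(z_j(\w_t)+b_t\big),\qquad \E\|b_t\|^2\lesssim M_t.
\]
The entry moves only when it is sampled, and then by $O(\gamma)$. Its conditional variance is thus $O(p_j\gamma^2)=O(qM_t)$, and Lemma~\ref{lem:avg} applies. The resulting constant depends on $l$ but not on $v$.

\textbf{Step 2: $G_t$ tracks $\nabla F$.}
Apply Lemma~\ref{lem:read} to \eqref{eq:grad} and average over the clients. By Assumption~\ref{ass}(ii),
\begin{equation}\label{eq:bias}
\E_tg_t=\nabla F(\w_t)+b_t,\qquad \E\|b_t\|^2\lesssim M_t.
\end{equation}
Given the past, $g_{t,i}$ depends only on $B_{t,i}$, so these $N$ vectors are conditionally independent. The conditional variance of $G_t$ is therefore at most $\beta^2D^2/N\lesssim\beta M_t$. Lemma~\ref{lem:avg} with $q=\beta$ gives $\E\|G_t-\nabla F(\w_t)\|^2\le C_*M_t$ for a constant $C_*$. No condition on $\eta$ has been used so far.

\textbf{Step 3: descent.}
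If $\eta L_F\le\frac12$, smoothness and the identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$ give
\[
F(\w_{t+1})\le F(\w_t)-\frac\eta2\|\nabla F(\w_t)\|^2-\frac\eta4\|G_t\|^2+\frac\eta2\|G_t-\nabla F(\w_t)\|^2.
\]
Put $Q=\sum_{t=1}^T\E\|G_t\|^2$. Summing over $t$ and using Step~2 and \eqref{eq:M3}, we obtain
\begin{equation}\label{eq:sum}
\sum_{t=1}^T\E\|\nabla F(\w_t)\|^2+\frac Q2\le\frac{2\Delta}\eta+C_*\Big(T\nu+\frac1a+\frac{\eta^2}{a^2}Q\Big).
\end{equation}
Choose $c\le1$ with $cL_F\le\frac12$ and $8c^2C_*\le1$. If $\eta K>c$, the claimed bound holds because $\nabla F$ is bounded. Otherwise $\eta\le2ca$. The term in $Q$ on the right is then at most $Q/2$, and $1/a\le2/\eta$. Hence
\[
\frac1T\sum_{t=1}^T\E\|\nabla F(\w_t)\|^2\lesssim\frac1{\eta T}+\nu.
\]
By \eqref{eq:move}, $\|\nabla F(\W_{r-1})\|^2\lesssim\|\nabla F(\w_t)\|^2+\eta^2K^2$ for every $t$ in round $r$. Averaging over $t$ proves the bound. It implies \eqref{eq:source} because $\gamma\le\gamma/p$ and $\eta\le\beta$. \qed

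\section{Step-Size Analysis}\label{app:step}

\subsection{Proof of Proposition~\ref{prop:beta}}
Take $c'\le1$ with $c'L_F\le\frac12$. As before, we may assume $\eta K\le c'$. The derivation of \eqref{eq:bias} does not use $a\le\beta/2$, so it also holds for the envelope with rate $\frac12\min\{\gamma p,1/K\}$. Applying \eqref{eq:M3} to that envelope gives
\[
\sum_t\E\|b_t\|^2\lesssim T\nu+1/\eta+c'^2Q.
\]
By \eqref{eq:avg}, $\langle g_t,G_t\rangle\ge\|G_t\|^2+\frac{1-\beta}{2\beta}(\|G_t\|^2-\|G_{t-1}\|^2)$, so $Q\le D^2/(2\beta)+\sum_t\E\langle g_t,G_t\rangle$. Split $g_t=\nabla F(\w_t)+b_t+(g_t-\E_tg_t)$. Smoothness, Young's inequality and the variance bound give, respectively,
\[
\sum_t\E\langle\nabla F(\w_t),G_t\rangle\le\frac\Delta\eta+\frac Q4,\qquad
\langle b_t,G_t\rangle\le\|b_t\|^2+\frac{\|G_t\|^2}4,\qquad
\E\langle g_t-\E_tg_t,G_t\rangle\le\frac{\beta D^2}N.
\]
For small $c'$ it follows that $Q\lesssim1/\eta+1/\beta+T\nu$. Insert this in \eqref{eq:sum}, where the original rate satisfies $1/a\lesssim1/\eta+1/\beta$, and pass from $\w_t$ to $\W_{r-1}$ as before. \qed

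\subsection{Proof of Proposition~\ref{prop:cycle}}
\textbf{The instance.}
Take $n$ groups of four nodes, with inputs $\pm(1,0)$ and $\pm(0,1)$ in each group. Every node is its own only neighbor, and a minibatch is one uniformly random group. Both layers have width one, so $\W=(\theta,\lambda)\in\R^2\times\R$. Choose a smooth $\phi:\R\to[1,8]$ with $\phi(z)=z+3$ on $[-1,4]$ and $\phi'=0$ outside $[-5,5]$. The loss is $(h^{(2)}-y_0)^2$, with a label $y_0\in[6,7]$ fixed below. A node with input $x$ and stored values $Z^1,Z^2$ has gradient
\begin{equation}\label{eq:ex}
2\big(\phi(Z^2)-y_0\big)\,\phi'(Z^2)\,\big(\lambda\phi'(Z^1)x,\ \phi(Z^1)\big).
\end{equation}

\textbf{A periodic orbit.}
Let $\bar g$ be the mean of \eqref{eq:ex} over all nodes, and consider the system
\begin{equation}\label{eq:ode}
\dot Z^1=\langle\theta,x\rangle-Z^1,\qquad \dot Z^2=\lambda\phi(Z^1)-Z^2,\qquad \dot G=b(\bar g-G),\qquad \dot\W=-\kappa G,
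\end{equation}
with the first two equations imposed at every node. Identify $\R^2$ with $\mathbb C$, keeping the real inner product. Put
\[
\mu=\sqrt{\frac b{b+2}},\qquad \theta(s)=e^{\im\mu s},\qquad \alpha_k=\frac{\theta}{(1+\im\mu)^k},\qquad y_0=6+\frac{\langle\alpha_1,\alpha_2\rangle}6.
\]
The label is constant, since $\langle\alpha_1,\alpha_2\rangle=(1+\mu^2)^{-2}$. Set
\[
\lambda=1,\qquad Z^1=\langle\alpha_1,x\rangle,\qquad Z^2=3+\langle\alpha_2,x\rangle,\qquad G=\Big(\frac{\alpha_2}{1+\im\mu/b},\,0\Big).
\]
All arguments of $\phi$ lie in $[-1,4]$. The inputs have mean $0$ and second moment $I/2$, so
\[
\bar g=\big(\alpha_2,\ 6(6-y_0)+\langle\alpha_1,\alpha_2\rangle\big)=(\alpha_2,0).
\]
The first three equations of \eqref{eq:ode} follow. The fourth reduces to $(1+\im\mu)^2(1+\im\mu/b)=\im\kappa/\mu$, which holds for our $\mu$ and $\kappa$. The same computation of $\bar g$ with the true table gives $\nabla_\theta F(\theta,1)=\theta$. Thus $\|\nabla F\|\ge1$ along this orbit, which we denote by $X(s)$. Start the algorithm at $X(0)$.

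\textbf{The assumptions hold.}
The only point that needs an argument is boundedness of the iterates on every sample path. The $\lambda$-component of \eqref{eq:ex}, and hence of $G_t$, is bounded by an absolute constant. Consider a maximal run of steps with $\lambda\ge6$. Each update moves $Z^2$ a fraction $\gamma$ toward a number that is at least $6$. So $Z^2$ gains at least $\gamma$ per update until it exceeds $5$, and then stays above $5$. The $\lambda$-component of $g_t$ is therefore nonzero in at most $4n(10/\gamma+1)$ steps of the run.

Over a run starting at $t_0$, equation \eqref{eq:avg} gives $\sum|G_t|\le|G_{t_0-1}|/\beta+\sum|g_t|$ in each coordinate. Hence $\lambda$ moves by $O(\eta/\beta+\eta n/\gamma)=O(1)$ during the run, and it starts the run below $6+O(\eta)$. Runs with $\lambda\le-6$ are symmetric. So $\lambda$, and with it all of \eqref{eq:ex}, is bounded by an absolute constant. The same argument bounds each coordinate of $\theta$, using $Z^1$ at the nodes whose inputs lie on that axis.

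\textbf{The algorithm follows the orbit.}
Let $\delta=\gamma p$ and $X_t=(\w_{t+1},G_t,Z_t)$. Constants in this paragraph may depend on $n$ and $b$. The increment $X_t-X_{t-1}$ is $O(\delta)$, and its conditional mean is $\delta V(X_{t-1})+O(\delta^2)$, where $V$ is the vector field of \eqref{eq:ode}. Since $V$ is Lipschitz on bounded sets, the errors $\varepsilon_t=\E\|X_t-X(\delta t)\|^2$ satisfy
\[
\varepsilon_0=0,\qquad \varepsilon_t\le(1+C\delta)\varepsilon_{t-1}+C\delta^2.
\]
Thus $\varepsilon_t\le\delta e^{CS}$ for all $t\le S/\delta$, and this tends to zero with $\gamma$. The proposition follows because $\nabla F$ is Lipschitz and has norm at least $1$ on the orbit. \qed

\end{document}
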